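# A Moving Interior Point Condition for Strong Duality in Evenly Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We weaken Fajardo's interior point condition for evenly convex perturbation functions on Fréchet spaces. The base point is allowed to depend on a compact set of directions, provided that it comes from a fixed bounded part of the epigraph. Under this condition, for every σ-compact set of feasible parameters there is a parameter $\bar u$ such that strong duality holds at $\bar u$ and on all the open segments joining $\bar u$ to that set. The duality is stable when the primal variable ranges over a relatively compact set. Fajardo's theorem is the case of a fixed base point. In Banach spaces the boundedness requirement is automatic, and the new condition is the weakest condition on the set of feasible parameters which guarantees such segments. It is strictly weaker than the existence of a fixed base point exactly when the perturbation space is not reflexive.

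*Keywords:* Evenly convex function, strong duality, stable strong duality, interior point condition

*2020 Mathematics Subject Classification:* 90C25, 49N15, 46N10, 52A41

## 1. Introduction

Let $X$ and $\Theta$ be separated locally convex spaces and let $\Phi:X\times\Theta\to\overline{\mathbb R}$ be a proper convex function. Every parameter $u\in\Theta$ defines a problem

$$\begin{array}{lll}(GP_u)&\text{Inf}&\Phi(x,u)\\&\text{s.t.}&x\in X,\end{array}$$

whose optimal value is denoted by $p(u)$. The $c$-conjugation scheme of [9] provides a dual problem $(GD_{c,u})$, which is recalled in Section 2. We put

$$D:=\operatorname{dom}p=\Pr\nolimits_\Theta(\operatorname{dom}\Phi),\qquad \Theta_0:=\operatorname{cl}\operatorname{span}(D-D).$$

We write $S(\Phi)$ for the set of those $u\in D$ at which *strong duality* holds, that is, the two optimal values agree and the dual one is attained.

Fajardo [5, Prop. 4.5] proved that $0\in S(\Phi)$ under the following condition, in which e-convex stands for evenly convex.

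**(C4)** $X$ and $\Theta$ are Fréchet spaces, $\Phi$ is e-convex, $0\in D$ and $\operatorname{cone}D=\Theta_0$.

Related interior point conditions are collected in [15, Th. 2.7.1]. Closedness-type conditions for e-convex problems are studied in [5], [6] and [7].

The interior point conditions fail at every parameter for a set $D$ as simple as the positive cone of $c_0$. The criteria of [1] and [2] address cones with empty interior, but they test one given problem and need more information than the set $D$. If $\Theta$ is a Banach space and $p$ is proper and lower semicontinuous, the Brøndsted–Rockafellar theorem [3] shows that $S(\Phi)$ is dense in $D$. However, $p$ is not lower semicontinuous in general, and that theorem produces no segment in $S(\Phi)$. Nor does it treat several problems at once: two lower semicontinuous convex functions may have no common point of subdifferentiability [12].

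Condition (C4) asks the single point $0$ to serve for all directions. We let the point move with the directions.

**(C7)** $X$ and $\Theta$ are Fréchet spaces, $\Phi$ is e-convex, and there is a bounded set $Q\subset\operatorname{epi}\Phi$ such that every compact set $K\subset\Theta_0$ is contained in $\operatorname{cone}(D-u)$ for some $u\in\Pr_\Theta Q$.

The label continues the list in [5], and (C4) is the case where $Q$ is one point lying over $0$. Our main result, Theorem 4.2, states that under (C7), for every nonempty σ-compact set $W\subset D$, there exists $\bar u\in D\cap\operatorname{cl}\operatorname{conv}\Pr_\Theta Q$ such that

$$(1-t)w+t\bar u\in S(\Phi)\qquad\text{for all }w\in W,\ t\in\,]0,1].\tag{1}$$

Thus $\bar u$ acts on $W$ as an interior point would, although $D$ may have no relative algebraic interior. If $\Pr_X(\operatorname{dom}\Phi)$ is relatively compact, we obtain (1) simultaneously for all continuous linear perturbations of the objective. For Banach spaces we prove that no weaker condition on $D$ yields (1).

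Two limits should be stated. Condition (C7) does not give strong duality at a parameter fixed in advance (Example 4.5). Moreover, among Banach spaces, the gain over (C4) and its translates occurs precisely when $\Theta$ is not reflexive (Proposition 5.5).

Convex sets containing translates of compact sets are known from the work of Matoušková and Stegall [11] and from the theory of Haar null sets [4], [10], [13]. The geometric notion behind (C7) comes from there. Our construction of $\bar u$, as a convex series of more and more constrained points, is in the spirit of the arguments around James's theorem; see [14].

Section 2 collects the tools. Section 3 constructs common points of subdifferentiability for uncountable families of convex functions. The main theorem is proved in Section 4 and its converse in Section 5. Section 6 deals with Fenchel and Lagrange duality.

## 2. Preliminaries

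A set is *e-convex* if it is an intersection of open halfspaces, and a function is e-convex if its epigraph is. Closed convex sets are e-convex. E-convexity is preserved by intersections and by inverse images under continuous affine maps.

A proper e-convex function is a supremum of e-affine functions ([9]; see [5, Th. 2.5]). Hence a proper function is e-convex if and only if it has the form $h+\delta_M$, where $h$ is lower semicontinuous (lsc), proper and convex, and $\delta_M$ is the indicator function of an e-convex set. In particular, adding a proper lsc convex function preserves e-convexity.

The *$c$-conjugate* $f^c(z^*,y^*,\alpha)$ of a proper function $f$ equals the Fenchel conjugate $f^*(z^*)$ if $\langle\cdot,y^*\rangle<\alpha$ on $\operatorname{dom}f$, and equals $+\infty$ otherwise. With $\Phi_u(x,v):=\Phi(x,u+v)$, the dual problem of [5] for $(GP_u)$ reads

$$\begin{array}{lll}(GD_{c,u})&\text{Sup}&-\Phi_u^c((0,u^*),(0,v^*),\alpha)\\&\text{s.t.}&u^*,v^*\in\Theta^*,\ \alpha>0.\end{array}$$

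Its objective is at most $\langle u,u^*\rangle-p^*(u^*)$, with equality when $v^*=0$. Therefore, as observed in [5, Sect. 4], for $u\in D$ we have

$$u\in S(\Phi)\iff p(u)=-\infty\ \text{ or }\ \partial p(u)\neq\emptyset.\tag{2}$$

For $x^*\in X^*$, let $p_{x^*}$ be the value function of $(x,u)\mapsto\Phi(x,u)-\langle x,x^*\rangle$. We say that *stable strong duality* holds at $u\in D$ if strong duality holds at $u$ for each of these perturbation functions. For $u=0$ this is the formula of [5, Prop. 5.4] restricted to the points $(x^*,0,\alpha)$ with $\alpha>0$.

We shall use the following result, which is the implication (C4) $\Rightarrow$ (C1) of [5, Sect. 4 and Prop. 4.5], based on [15, Th. 2.7.1].

**Theorem 2.1.** *Under* (C4), *$p$ is bounded above on a neighbourhood of $0$ in $\Theta_0$.*

We call a set *σ-convex* if it is bounded and every series $\sum\lambda_kz_k$, with $z_k$ in the set, $\lambda_k\ge0$ and $\sum\lambda_k=1$, converges to a point of the set. Bounded e-convex subsets of a Fréchet space are σ-convex by [5, Prop. 3.1], and so are their continuous linear images. If $N$ is σ-convex and absolutely convex, then $\operatorname{span}N$, normed by the Minkowski functional of $N$, is a Banach space which is continuously embedded in the ambient space.

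Finally, we recall a form of the Hahn–Banach theorem. Let $q$ be convex and finite at $\bar u$, with $\operatorname{dom}q\subset\bar u+\Theta_0$. If $q(z)\ge q(\bar u)-\nu(z-\bar u)$ on $\operatorname{dom}q$ for some continuous seminorm $\nu$ on $\Theta_0$, then $\partial q(\bar u)\ne\emptyset$.

## 3. Common points of subdifferentiability

In this section $p$ is any convex function on a separated locally convex space $\Theta$, with $D=\operatorname{dom}p$ and $\Theta_0=\operatorname{cl}\operatorname{span}(D-D)$. No semicontinuity is required. We assume throughout:

**(H)** There are a σ-convex set $C$, a number $\beta$ and a closed absolutely convex neighbourhood $V$ of $0$ in $\Theta_0$ such that $p\le\beta$ on $C$ and, for every compact $F\subset V$,
$$A_F:=\{u\in C\mid p\le\beta\text{ on }u+F\}\neq\emptyset .$$

The sets $A_F$ are convex and $A_F\cap A_{F'}=A_{F\cup F'}$. A convex set $A\subset C$ will be called *large* if it meets every $A_F$. Thus $C$ is large, and $A\cap A_F$ is large whenever $A$ is.

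Let $\mu$ be the Minkowski functional of $V$. If $A$ is large, $c\in C$, $z\in\operatorname{aff}D$ and $\rho>\mu(z-c)$, then

$$\text{there are }u\in A\text{ and }e\in\Theta\text{ with }\ p(e)\le\beta\ \text{ and }\ c+\rho u=z+\rho e.\tag{3}$$

Indeed, put $v=(c-z)/\rho\in V$ and take $u\in A\cap A_{\{v\}}$ and $e=u+v$.

**Lemma 3.1.** *Either $p(\bar u)=-\infty$ for some $\bar u\in C$, or $p$ is bounded below on every bounded set.*

**Proof.** Suppose that $\inf_Cp=-\infty$. Choose $u_k\in C$ with $p(u_k)\le-4^k$ and let $\bar u=\sum_{k\ge1}2^{-k}u_k$. Since $\bar u\in2^{-k}u_k+(1-2^{-k})C$, we have $p(\bar u)\le-2^k+|\beta|$ for all $k$.

Suppose now that $\gamma:=\inf_Cp$ is finite, and fix $c\in C$. For $z\in D$ and $\rho>\mu(z-c)$, property (3) and convexity give $(1+\rho)\gamma\le p(z)+\rho\beta$. Hence $p(z)\ge\gamma-(\beta-\gamma)\mu(z-c)$. □

For the rest of the section we assume the second alternative.

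A family of real functions on $C$ will be called *tame* if, for every large set $A$ and every $\eta>0$, there is a large set $A'\subset A$ on which each member of the family has oscillation at most $\eta$. By successive refinement, finite unions of tame families are tame.

**Lemma 3.2.** *Every finite family of bounded convex functions on $C$ is tame.*

**Proof.** It suffices to consider one function $h$. Given $A$ and $\eta$, put
$$L:=\sup_F\ \inf_{A\cap A_F}h\in\mathbb R,$$
and choose $F_0$ with $\inf_{A\cap A_{F_0}}h>L-\eta/2$. On the convex set $A':=\{u\in A\cap A_{F_0}\mid h(u)<L+\eta/2\}$ the oscillation of $h$ is at most $\eta$. This set meets every $A_F$, because $\inf_{A\cap A_{F\cup F_0}}h\le L$. □

Let $\mathcal P$ be the set of convex functions $r$ on $\Theta$ such that $p-m\le r\le p+m$ for some constant $m$. We give it the distance $\sup_D|r-r'|$.

**Lemma 3.3.** *Let $\mathcal R\subset\mathcal P$ be totally bounded and let $W\subset D$ be nonempty and compact. Let $c\in C$, $\sigma\in\,]0,1[$ and $\tau\in\,]0,1/2]$. Then the functions*
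$$u\mapsto r\big((1-t)w+t(1-\sigma)c+t\sigma u\big),\qquad r\in\mathcal R,\ w\in W,\ t\in[\tau,1-\tau]\cup\{1\},$$
*form a tame family.*

**Proof.** All the arguments of $r$ belong to $D$ when $u\in C$. By total boundedness we may therefore assume that $\mathcal R=\{r\}$. The value $t=1$ contributes one bounded convex function, so we consider only $t\in[\tau,1-\tau]$.

Denote the argument of $r$ by $y(w,t,u)$. Let $\gamma$ be a lower bound of $r$ on $\operatorname{conv}(W\cup C)$ and let $\beta_r$ be an upper bound of $r$ on $\{p\le\beta\}$. Put $\kappa=\tau\sigma/2$ and $K=[-1,1](W-W)$. For $\varepsilon\in\,]0,1]$ choose a finite set $N_\varepsilon\subset W$ with $W\subset N_\varepsilon+\varepsilon\kappa V$, and let
$$F_\varepsilon:=V\cap(\varepsilon\kappa)^{-1}K.$$
This set is compact and balanced, and it contains $F_1$. The number $\beta':=\max\{\beta_r,\max_{N_1}r\}$ does not depend on $\varepsilon$. We claim that

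$$r\Big(y(w,t,u)+\frac{t\sigma}{2}v\Big)\le\beta'\qquad\text{for } w\in W,\ t\in[\tau,1-\tau],\ u\in A_{F_\varepsilon},\ v\in F_\varepsilon.\tag{4}$$

Take $w_1\in N_1$ with $w-w_1\in\kappa V$. Since $t\ge\tau$, the vector $v_1:=\frac{2(1-t)}{t\sigma}(w-w_1)$ belongs to $F_1$. The point in (4) is the convex combination
$$(1-t)w_1+t(1-\sigma)c+\frac{t\sigma}2(u+v_1)+\frac{t\sigma}2(u+v),$$
and the claim follows.

Given $w\in W$, take $w'\in N_\varepsilon$ with $w-w'\in\varepsilon\kappa V$. Put $d=(1-t)(w-w')$ and $y'=y(w',t,u)$, where $u\in A_{F_\varepsilon}$. Then $\pm d/\varepsilon\in\frac{t\sigma}2F_\varepsilon$, so (4) gives $r(y'\pm d/\varepsilon)\le\beta'$. By convexity, $r(y'\pm d)\le r(y')+\varepsilon(\beta'-\gamma)$. Since $2r(y')\le r(y'+d)+r(y'-d)$, we obtain
$$|r(y(w,t,u))-r(y(w',t,u))|\le\varepsilon(\beta'-\gamma).$$

For $w'\in N_\varepsilon$ and $u\in C$, the function $t\mapsto r(y(w',t,u))$ is convex on $[0,1]$, with values between $\gamma$ and $\max\{\beta_r,r(w')\}$. It is therefore Lipschitz on $[\tau,1-\tau]$, with a constant independent of $u$.

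Consequently, given $\eta>0$, for small $\varepsilon$ there is a finite subfamily which approximates every member within $\eta/3$, uniformly on $A_{F_\varepsilon}$. If $A$ is large, it remains to apply Lemma 3.2 to this subfamily, the set $A\cap A_{F_\varepsilon}$ and the number $\eta/3$. □

The next proposition is the central step.

**Proposition 3.4.** *Let $\mathcal Q_1\subset\mathcal Q_2\subset\cdots$ be families of proper convex functions on $\Theta$. Assume that:*

*(a) each member $q$ is bounded above on $\{p\le\beta\}$, is bounded below on $C$, and satisfies $\operatorname{dom}q\subset\operatorname{aff}D$;*

*(b) for all $n$, $c\in C$ and $\sigma\in\,]0,1[$, the functions $u\mapsto q((1-\sigma)c+\sigma u)$, $q\in\mathcal Q_n$, form a tame family.*

*Then there is $\bar u\in C$ such that $\partial q(\bar u)\ne\emptyset$ for every $q\in\bigcup_n\mathcal Q_n$.*

**Proof.** *Construction.* Put $\sigma_n=2^{-n}$ and $\eta_n=4^{-n}$. Start with $G_0=C$ and any $c_0\in C$. For $n\ge1$, choose a large set $G_n\subset G_{n-1}$ on which all the functions
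$$u\mapsto q((1-\sigma_n)c_{n-1}+\sigma_nu),\qquad q\in\mathcal Q_n,$$
have oscillation at most $\eta_n$. Pick $u_n\in G_n$ and let $c_n=(1-\sigma_n)c_{n-1}+\sigma_nu_n$.

The numbers $\pi_n=\prod_{k>n}(1-\sigma_k)$ are positive and increase to $1$, and $\pi_nc_n=\pi_{n-1}c_{n-1}+(\pi_n-\pi_{n-1})u_n$. Hence $c_n$ converges to
$$\bar u:=\pi_0c_0+\sum_{k\ge1}(\pi_k-\pi_{k-1})u_k\in C,$$
and $\bar u\in\pi_nc_n+(1-\pi_n)C$ for all $n$.

Fix $q\in\mathcal Q_{n_0}$. Let $\beta_q$ and $\gamma_q$ be the upper and lower bounds in (a), and put $\Delta=\beta_q-\gamma_q$. The last inclusion gives

$$q(\bar u)\le q(c_n)+(1-\pi_n)\Delta.\tag{5}$$

*A bound on the slopes.* Define $L_{n_0}=\Delta/\sigma_{n_0}$ and $L_n=L_{n-1}+\eta_{n-1}/\sigma_n$ for $n>n_0$. Then $L:=\sup_nL_n$ is finite. We prove by induction on $n\ge n_0$ that

$$q((1-s)c_n+su)\ge q(c_n)-L_ns-\eta_n\qquad\text{for }u\in G_n,\ s\in[0,1].\tag{6}$$

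Put $s'=\sigma_n+s(1-\sigma_n)$ and $u'=\big((1-s)\sigma_nu_n+su\big)/s'$. Then $u'\in G_n$, because $G_n$ is convex, and
$$(1-s)c_n+su=(1-s')c_{n-1}+s'u'.$$
Let $y=(1-\sigma_n)c_{n-1}+\sigma_nu'$. Convexity on the segment $[c_{n-1},u']$ yields
$$q((1-s)c_n+su)\ge q(y)+(s'-\sigma_n)\,\frac{q(y)-q(c_{n-1})}{\sigma_n}.$$
The quotient is at least $-L_n$. For $n=n_0$ this follows from the bounds of $q$ on $C$. For $n>n_0$ it follows from (6) at stage $n-1$, applied to $u'\in G_{n-1}$ and $\sigma_n$. Moreover $0\le s'-\sigma_n\le s$, and $q(y)\ge q(c_n)-\eta_n$ by the choice of $G_n$. This proves (6).

*Conclusion.* Let $z\in\operatorname{dom}q$, $n\ge n_0$ and $\rho>\mu(z-c_n)$. By (3) there are $u\in G_n$ and $e$ with $q(e)\le\beta_q$ and $c_n+\rho u=z+\rho e$. Applying (6) with $s=\rho/(1+\rho)$, we get
$$q(z)+\rho\beta_q\ge(1+\rho)q(c_n)-L\rho-(1+\rho)\eta_n,$$
and so $q(z)\ge q(c_n)-(L+\Delta)\rho-(1+\rho)\eta_n$. Let $\rho\downarrow\mu(z-c_n)$ and then $n\to\infty$. By (5),
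$$q(z)\ge q(\bar u)-(L+\Delta)\mu(z-\bar u).$$
Hence $\partial q(\bar u)\neq\emptyset$. □

**Proposition 3.5.** *Let $W\subset D$ be nonempty and σ-compact, and let $\mathcal R\subset\mathcal P$ be a countable union of totally bounded sets. Then there is $\bar u\in C$ such that*
$$\partial r((1-t)w+t\bar u)\neq\emptyset\qquad\text{for all }r\in\mathcal R,\ w\in W,\ t\in\,]0,1].$$

**Proof.** Write $W$ and $\mathcal R$ as increasing unions of nonempty compact sets $W_n$ and totally bounded sets $\mathcal R_n$. Let $\mathcal Q_n$ consist of the functions
$$q(u)=r((1-t)w+tu),\qquad r\in\mathcal R_n,\ w\in W_n,\ t\in\Big[\tfrac1{n+1},\tfrac n{n+1}\Big]\cup\{1\}.$$
Assumption (a) of Proposition 3.4 holds because $r(w)$ is finite, $\operatorname{dom}r=D$, and $r$ is bounded above on $\{p\le\beta\}$ and below on bounded sets. Assumption (b) is Lemma 3.3. Finally, $\partial q(\bar u)=t\,\partial r((1-t)w+t\bar u)$. □

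## 4. A moving interior point regularity condition

We return to the value function $p$ of a proper perturbation function $\Phi$. Condition (C7) imposes no uniformity on the way in which $D-u$ absorbs $K$, but such uniformity follows from it.

**Lemma 4.1.** *If* (C7) *holds, then $p$ satisfies* (H) *with $C=\Pr_\Theta(\operatorname{epi}\Phi\cap\operatorname{cl}\operatorname{conv}Q)$.*

**Proof.** The set $\operatorname{epi}\Phi\cap\operatorname{cl}\operatorname{conv}Q$ is bounded and e-convex. Hence $C$ is σ-convex, and $p\le\beta_0$ on $C$ for some $\beta_0$.

Let $(V_n)$ be a decreasing base of closed absolutely convex neighbourhoods of $0$ in $\Theta_0$. If the assertion is false, then for every $n$ there is a compact set $F_n\subset n^{-1}V_n$ such that no $u\in C$ satisfies $p\le\beta_0+n$ on $u+F_n$. The set $\{0\}\cup\bigcup_nnF_n$ is compact, and so is its closed absolutely convex hull $K$.

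Choose $u\in\Pr_\Theta Q\subset C$ with $K\subset\operatorname{cone}(D-u)$, and let $E$ be the Banach space spanned by $K$. The function $(x,v)\mapsto\Phi(x,u+v)$ is proper and e-convex on $X\times E$, and it satisfies (C4) because $\operatorname{cone}((D-u)\cap E)=E$. By Theorem 2.1, $p$ is bounded above on $u+\varepsilon K$ for some $\varepsilon>0$. Since $F_n\subset n^{-1}K$, this contradicts the choice of $F_n$ for large $n$. □

**Theorem 4.2.** *Assume* (C7), *and let $W\subset D$ be nonempty and σ-compact.*

*(i) There is $\bar u\in D\cap\operatorname{cl}\operatorname{conv}\Pr_\Theta Q$ such that strong duality holds for $(GP_u)$ and $(GD_{c,u})$ at every $u=(1-t)w+t\bar u$ with $w\in W$ and $t\in\,]0,1]$.*

*(ii) If $\Pr_X(\operatorname{dom}\Phi)$ is relatively compact, then $\bar u$ can be chosen so that stable strong duality holds at all these parameters.*

**Proof.** By Lemma 4.1, hypothesis (H) holds with $C\subset D\cap\operatorname{cl}\operatorname{conv}\Pr_\Theta Q$. In case (ii), put $Y=\Pr_X(\operatorname{dom}\Phi)$ and note that

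$$p_{x^*}\le p_{y^*}+\sup_{x\in Y}|\langle x,x^*-y^*\rangle|\qquad\text{for all }x^*,y^*\in X^*.\tag{7}$$

Suppose that $p(\bar u)=-\infty$ for some $\bar u\in C$. Then $p$ equals $-\infty$ at all the parameters in question, and in case (ii) so does every $p_{x^*}$. Both assertions follow from (2).

Otherwise the second alternative of Lemma 3.1 holds. Then (i) follows from (2) and Proposition 3.5 with $\mathcal R=\{p\}$. For (ii), take $\mathcal R=\{p_{x^*}\mid x^*\in X^*\}$, which lies in $\mathcal P$ by (7). As $X$ is metrizable, $X^*$ is a countable union of equicontinuous sets. By the Arzelà–Ascoli theorem, each of them is totally bounded for uniform convergence on $Y$. In view of (7), Proposition 3.5 applies to $\mathcal R$. □

**Remark 4.3.** Under (C4) we may take $Q=\{(x_0,0,\Phi(x_0,0))\}$ with $(x_0,0)\in\operatorname{dom}\Phi$. Then necessarily $\bar u=0$, and $t=1$ gives the strong duality statement of [5, Prop. 4.5]. This is not an independent proof of that statement, since Theorem 2.1 was used in Lemma 4.1.

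**Corollary 4.4.** *Assume* (C7).

*(i) If $D$ is separable, then $S(\Phi)$ contains a convex set which is dense in $D$.*

*(ii) There is a neighbourhood of $0$ in $\Theta_0$ each of whose compact subsets has a translate in $S(\Phi)$.*

*(iii) Suppose that $0\in D$ and that $p$ is proper. Let $\bar u$ be given by Theorem 4.2 for $W=\{0\}$, and choose any $u_t^*\in\partial p(t\bar u)$ for $t\in\,]0,1]$. Then the optimal value of the unperturbed dual problem is*
$$v(GD_{c,0})=\lim_{t\downarrow0}p(t\bar u)=\lim_{t\downarrow0}\big(-p^*(u_t^*)\big).$$

**Proof.** (i) Let $W$ be the convex hull of a countable dense subset of $D$. It is σ-compact, and the points in (1) form a convex dense subset of $D$.

(ii) For a nonempty compact $F\subset V$, take $u\in A_F$ and apply (1) with $W=u+F$ and $t=1/2$. This gives a translate of $F/2$ in $S(\Phi)$.

(iii) The function $\varphi(t)=p(t\bar u)$ is finite and convex on $[0,1]$, so $\varphi(0+)$ exists and is finite. For every $u^*$ we have $-p^*(u^*)\le\varphi(t)-t\langle\bar u,u^*\rangle$, whence $v(GD_{c,0})\le\varphi(0+)$. On the other hand, for $t\le1/2$,
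$$v(GD_{c,0})\ge-p^*(u_t^*)=\varphi(t)-t\langle\bar u,u_t^*\rangle\ge2\varphi(t)-\varphi(2t),$$
and the right-hand side tends to $\varphi(0+)$. □

In the first example, (C7) holds while neither the interior point conditions nor the Brøndsted–Rockafellar theorem apply.

**Example 4.5.** Let $X=\mathbb R^2$, $\Theta=c_0$ and
$$\Phi(x,u)=\begin{cases}\exp(-\sqrt{x_1x_2})&\text{if }x_1,x_2\ge0\text{ and }x_1\le nu_n\text{ for all }n,\\+\infty&\text{otherwise.}\end{cases}$$
This function is lsc and convex, and $D$ is the positive cone of $c_0$, whose relative algebraic interior is empty. If $K$ is a compact subset of the unit ball, then $u_n:=\sup_{v\in K}|v_n|$ defines a point $u\in D$ with $\|u\|\le1$ and $u+K\subset D$. So (C7) holds with $Q=\{(0,u,1)\mid u\in D,\ \|u\|\le1\}$.

For $u\in D$ we have $p(u)=0$ if $\inf_nnu_n>0$, and $p(u)=1$ otherwise. The dual value is $0$ throughout $D$. Hence there is a duality gap on a residual subset of $D$, which includes $0$ and the quasi-interior point $(n^{-2})$.

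The next two examples show that $Q$ cannot be allowed to be unbounded, and that $W$ cannot be replaced by $D$.

**Example 4.6.** Let $\Theta=\mathbb R^{\mathbb N}$, and let $\Phi(x,u)=\sum_n2^{-n}e^{-u_n}$ for $u\ge0$ and $+\infty$ otherwise. This function is lsc and convex, and every compact set has a translate in $D$. But $p$ is strictly decreasing in each coordinate, whereas the elements of $\Theta^*$ have finite support. Thus $S(\Phi)=\emptyset$.

**Example 4.7.** Let $\Theta=c_0(\mathbb N^2)\times c_0(\mathbb N^2)$ with the supremum norm, and let $D$ be its positive cone. For $u=(y,z)\in D$ put
$$\Phi(x,u)=p(u)=\sum_j2^{-j}\sup_k\,(z_{jk}-4^jy_{jk})^+,$$
and let $\Phi=+\infty$ elsewhere. As in Example 4.5, (C7) holds.

If the $j$-th supremum is positive at $u$, then increasing finitely many coordinates $y_{jk}$ by a small $\theta$ lowers $p$ by $2^j\theta$. So $\partial p(u)=\emptyset$ whenever infinitely many of the suprema are positive.

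Given $\bar u=(\bar y,\bar z)\in D$, choose $k_j$ with $4^j\bar y_{jk_j}\le j^{-2}$. Let $w\in D$ have coordinates $z_{jk_j}=1/j$ and all others zero. Then $(1-t)w+t\bar u\notin S(\Phi)$ for every $t\in[0,1[$.

## 5. Necessity of the condition in Banach spaces

In this section $X$ and $\Theta$ are Banach spaces, $\Phi$ is proper and e-convex, and $\mathbb B$ is the closed unit ball of $\Theta_0$. First we show that (C7) depends on $D$ only.

**Proposition 5.1.** *Condition* (C7) *holds if and only if every compact $K\subset\Theta_0$ is contained in $\operatorname{cone}(D-u)$ for some $u\in D$.*

**Proof.** The direct implication is clear. Suppose that (C7) fails, and let $Q_n=\{z\in\operatorname{epi}\Phi\mid\|z\|\le n\}$. There is a compact $K_n\subset\Theta_0$ which lies in no $\operatorname{cone}(D-u)$ with $u\in\Pr_\Theta Q_n$. After rescaling, $K_n\subset n^{-1}\mathbb B$. Then $\{0\}\cup\bigcup_nK_n$ is compact and lies in no $\operatorname{cone}(D-u)$ with $u\in D$. □

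The following successive approximation argument is of a standard kind; compare [10] and [13] for closed convex sets.

**Lemma 5.2.** *Let $B\subset\Theta_0$ be σ-convex and let $\delta>0$. If every finite subset of $\delta\mathbb B$ has a translate in $B+\frac\delta4\mathbb B$, then every compact subset of $\frac\delta2\mathbb B$ has a translate in $B$.*

**Proof.** Let $K_0\subset\delta\mathbb B$ be nonempty and compact, and let $F\subset K_0$ be a finite $\delta/4$-net. There are $u_0$ and vectors $e_f\in\frac\delta4\mathbb B$ with $u_0+f\in B+e_f$ for $f\in F$. Then $u_0+K_0\subset B+\frac12K_1$, where
$$K_1:=2\bigcup_{f\in F}\Big(e_f+\big((K_0-f)\cap\tfrac\delta4\mathbb B\big)\Big)$$
is a nonempty compact subset of $\delta\mathbb B$. Iterating, we obtain a bounded sequence $(u_k)$ and sets $K_k\subset\delta\mathbb B$ with $u_k+K_k\subset B+\frac12K_{k+1}$. By σ-convexity, $\sum_{k\ge0}2^{-k}u_k+K_0\subset2B$. □

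**Theorem 5.3.** *Suppose that $p$ is proper and that* (C7) *fails.*

*(i) If $\operatorname{aff}D$ is closed, there are a proper e-convex function $\widetilde\Phi$ with $\operatorname{dom}\widetilde\Phi=\operatorname{dom}\Phi$ and points $w_0,w_1\in D$ with the following property. For every $\bar u\in D$, one of the segments $[w_0,\bar u]$, $[w_1,\bar u]$ is nondegenerate and contains at most countably many points of $S(\widetilde\Phi)$.*

*(ii) If $\operatorname{aff}D$ is closed, there is a proper e-convex function on $(X\times\mathbb R)\times\Theta$, with domain $\{((x,s),u)\mid(x,u)\in\operatorname{dom}\Phi,\ s\in[0,1]\}$, for which stable strong duality holds at no $u\in D$.*

*(iii) If $\operatorname{aff}D$ is not closed, there are a Banach space $\widetilde X$, a proper e-convex function $\widetilde\Phi$ on $\widetilde X\times\Theta$ with $\Pr_\Theta(\operatorname{dom}\widetilde\Phi)=D$, and $w_0\in D$, such that $(1-t)w_0+t\bar u\notin S(\widetilde\Phi)$ for all $\bar u\in D$ and $t\in[0,1[$.*

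**Proof.** After a translation we may assume that $0\in D$. Fix a point $z_0\in\operatorname{epi}\Phi$ lying over $0$, and put
$$B:=\Pr\nolimits_\Theta\{z\in\operatorname{epi}\Phi\mid\|z-z_0\|\le1\}.$$
Then $B$ is σ-convex, $p$ is bounded above on $B$, and $0\in B\subset D\subset\bigcup_{j\ge1}jB$. Let $E$ be the Banach space spanned by $B-B$. As a set, $E=\operatorname{aff}D$.

Assume first that $\operatorname{aff}D$ is closed. By the open mapping theorem, $\rho\mathbb B\subset B-B$ for some $\rho>0$.

*Affine functions.* Fix $j\ge1$. The hypothesis of Lemma 5.2 fails for the set $jB$ and $\delta=4^{-j}$. Otherwise every compact subset of $\Theta_0$ containing $0$ would have a positive multiple with a translate in $B$, and (C7) would hold by Proposition 5.1.

So there are $f_1,\dots,f_N\in\delta\mathbb B$ such that the affine subspace $\{(u+f_i)_i\mid u\in\Theta_0\}$ of $\Theta_0^N$ misses the convex set $(jB+\frac\delta4\mathbb B)^N$, which has interior points. Separation provides $u_1^*,\dots,u_N^*\in\Theta_0^*$, not all zero, with
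$$\sum_iu_i^*=0,\qquad\sum_i\sup_{jB}u_i^*\le\delta\sum_i\|u_i^*\|.$$
Discard the zero functionals, number the remaining ones from $1$ to $N_j$, and put $a_{j,i}:=(\sup_{jB}u_i^*-u_i^*)/\|u_i^*\|$. These affine functions have linear parts of norm one. Their average with weights $\|u_i^*\|$ is a constant not exceeding $\delta$. Hence

$$a_{j,i}\ge0\ \text{ on }jB,\qquad\min_ia_{j,i}\le4^{-j}\ \text{ on }\Theta_0.\tag{8}$$

*An auxiliary function.* For $(s,u)\in\mathbb R\times\Theta_0$ define
$$g_j(s,u):=\max_{1\le i\le N_j}\Big(1+\frac i{N_j}s^2-4^ja_{j,i}(u)\Big),\qquad g:=\sum_{j\ge1}2^{-j}g_j,$$
and let $g=+\infty$ outside $\mathbb R\times\Theta_0$. By (8), $g_j\ge0$, and $g_j(s,u)\le1+s^2$ for $u\in jB$. Thus $g$ is nonnegative, lsc, convex and finite on $\mathbb R\times D$.

Call $(s,u)$ *simple* if, for every $j$, the maximum defining $g_j(s,u)$ is attained at one index only. On a line in $\mathbb R\times\Theta_0$ along which $s$ is not constant, the difference of two distinct terms of such a maximum is a polynomial of degree exactly two. So all but countably many points of that line are simple.

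*Claim. Let $s(\cdot)$ be a continuous affine function on $\Theta$, and let $u\in D$ be such that $(s(u),u)$ is simple. Then $v\mapsto p(v)+g(s(v),v)$ has no subgradient at $u$.*

Write $h_k(v)=g_k(s(v),v)$ and $m=1+\sup_Bs(\cdot)^2$. Fix $j$, and let $i$ be the active index of $g_j$ at $(s(u),u)$. Since $a_{j,i}\ge0$ on $B$ and $\rho\mathbb B\subset B-B$, there is $b\in B$ with $a_{j,i}(b)\ge\rho/2$. Put $u_\theta=u+\theta(b-u)$.

For small $\theta>0$ the index $i$ remains active. The corresponding term is convex, is nonnegative at $u$, and is at most $m-4^j\rho/2$ at $b$. Therefore
$$h_j(u_\theta)-h_j(u)\le\theta\,(m-4^j\rho/2).$$
By convexity we also have $h_k(u_\theta)-h_k(u)\le\theta m$ for all $k$, and $p(u_\theta)-p(u)\le\theta(\sup_Bp-p(u))$. A subgradient $u^*$ would thus satisfy
$$\inf_{b'\in B}\langle b'-u,u^*\rangle\le\sup_Bp-p(u)+m-2^{j-1}\rho$$
for every $j$. This is impossible because $B$ is bounded, and the claim is proved.

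(i) The set $D$ is not a singleton, since (C7) fails. Choose $w_0,w_1\in D$ and $w^*\in\Theta^*$ with $\langle w_0,w^*\rangle\ne\langle w_1,w^*\rangle$. Let
$$\widetilde\Phi(x,u):=\Phi(x,u)+g(\langle u,w^*\rangle,u).$$
For any $\bar u\in D$, the functional $w^*$ is not constant on at least one of the two segments. By the claim and (2), that segment meets $S(\widetilde\Phi)$ in at most countably many points.

(ii) Consider $((x,s),u)\mapsto\Phi(x,u)+g(s,u)+\delta_{[0,1]}(s)$. Given $u\in D$, choose $s_0\in\,]0,1[$ with $(s_0,u)$ simple, and let $\zeta$ be a subgradient of $g(\cdot,u)$ at $s_0$. The value function associated with the linear perturbation $(0,\zeta)$ is
$$v\mapsto p(v)+\inf_{s\in[0,1]}\big(g(s,v)-\zeta s\big).$$
It is majorized by $p+g(s_0,\cdot)-\zeta s_0$, and both functions take the same finite value at $u$. By the claim, applied with $s(\cdot)\equiv s_0$, it has no subgradient at $u$.

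(iii) Now the norms of $E$ and $\Theta$ are not equivalent on $E$. By the uniform boundedness principle, some $\ell\in E^*$ is discontinuous for the norm of $\Theta$. Hence there are nonzero vectors $v_k=b_k'-b_k$, with $b_k,b_k'\in B$, such that $\ell(v_k)/\|v_k\|\to-\infty$. Put $w_0=\sum_{k\ge1}2^{-k}b_k$. Then $w_0$ and all the points $w_0+2^{-k}v_k$ belong to $B$.

On $(X\times\mathbb R\times E)\times\Theta$ define
$$\widetilde\Phi((x,\xi,e),u):=\begin{cases}\exp\ell(e)&\text{if }(x,u,\xi)\in\operatorname{epi}\Phi\text{ and }e=u,\\+\infty&\text{otherwise.}\end{cases}$$
This function is proper and e-convex. Its value function equals $\exp\ell$ on $D$ and $+\infty$ elsewhere.

Let $u=(1-t)w_0+t\bar u$ with $\bar u\in D$ and $t\in[0,1[$. For each $k$ we have $u+\theta v_k\in D$ for small $\theta>0$. A subgradient $u^*$ at $u$ would then satisfy $\langle v_k,u^*\rangle\le\ell(v_k)\exp\ell(u)$ for all $k$, which is impossible. □

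**Corollary 5.4.** *The following statements are equivalent.*

*(a) $\Phi$ satisfies* (C7).

*(b) For every Banach space $\widetilde X$, every proper e-convex $\widetilde\Phi$ on $\widetilde X\times\Theta$ with $\Pr_\Theta(\operatorname{dom}\widetilde\Phi)=D$, and every nonempty σ-compact $W\subset D$, there is $\bar u\in D$ such that* (1) *holds for $\widetilde\Phi$.*

*(c) Statement (b) holds for the sets $W$ with at most two points.*

**Proof.** Proposition 5.1 and Theorem 4.2 give (a) $\Rightarrow$ (b), and (b) $\Rightarrow$ (c) is trivial. If (a) fails, regard $\delta_{\operatorname{epi}\Phi}$ as a perturbation function on $(X\times\mathbb R)\times\Theta$. Its value function $\delta_D$ is proper, and it violates (C7) by Proposition 5.1. Parts (i) and (iii) of Theorem 5.3 show that (c) fails. □

We finish the section by comparing (C7) with the translates of (C4).

**Proposition 5.5.** *If $\Theta$ is reflexive, then* (C7) *holds if and only if $\Phi_u$ satisfies* (C4) *for some $u$. If $\Theta$ is not reflexive, there is an lsc convex $\Phi$ which satisfies* (C7) *while no $\Phi_u$ satisfies* (C4).

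**Proof.** If some $\Phi_u$ satisfies (C4), then (C7) holds with a singleton $Q$.

Conversely, let $\Theta$ be reflexive and assume (C7). By Proposition 5.1, Lemma 4.1 applies to the perturbation function $((x,\xi),u)\mapsto\|(x,u,\xi)\|+\delta_{\operatorname{epi}\Phi}(x,u,\xi)$. For the resulting $\beta$, $V$ and $A_F$, every set $A_F+F$ lies in the σ-convex set
$$B':=\Pr\nolimits_\Theta\{z\in\operatorname{epi}\Phi\mid\|z\|\le\beta+1\}\subset D.$$
By weak compactness the sets $\operatorname{cl}A_F$ have a common point $u$. Thus $\varepsilon\mathbb B\subset\operatorname{cl}(B'-u)$ for some $\varepsilon>0$. Successive approximation writes each point of $\frac\varepsilon2\mathbb B$ as $\sum_{k\ge1}2^{-k}(b_k-u)$ with $b_k\in B'$. Hence $u+\frac\varepsilon2\mathbb B\subset D$, and $\Phi_u$ satisfies (C4).

If $\Theta$ is not reflexive, the theorem of Matoušková and Stegall [11] provides a closed subspace $Y$ and a closed convex set $M\subset Y$ which has empty interior in $Y$ and contains a translate of every compact subset of $Y$. The function $\Phi(x,u)=\delta_M(u)$ satisfies (C7) by Proposition 5.1. By Theorem 2.1, no $\Phi_u$ satisfies (C4). □

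## 6. Regularity conditions for Fenchel and Lagrange duality

Let $X$ be a Banach space, $f:X\to\overline{\mathbb R}$ a proper e-convex function and $A\subset X$ an e-convex set which meets $\operatorname{dom}f$. For $u\in X$ consider

$$\begin{array}{lll}(P_u)&\text{Inf}&f(x)\\&\text{s.t.}&x\in A+u,\end{array}$$

together with the Fenchel dual problem used in [5, Sect. 6],

$$\begin{array}{lll}(FD_u)&\text{Sup}&-f^c(u^*,v^*,\alpha_1)-\delta_{A+u}^c(-u^*,-v^*,\alpha_2)\\&\text{s.t.}&u^*,v^*\in X^*,\ \alpha_1+\alpha_2>0.\end{array}$$

In this setting our condition becomes:

**(C7$_F$)** Every compact subset of $\operatorname{cl}\operatorname{span}(\operatorname{dom}f-A)$ is contained in $\operatorname{cone}(\operatorname{dom}f-A-u)$ for some $u\in\operatorname{dom}f-A$.

It holds, for instance, when $A$ or $\operatorname{dom}f$ contains a translate of a positive multiple of each compact subset of $X$.

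**Proposition 6.1.** *Under* (C7$_F$) *there is $\bar u\in\operatorname{dom}f-A$ such that strong duality holds for $(P_{t\bar u})$ and $(FD_{t\bar u})$ for every $t\in\,]0,1]$.*

**Proof.** By [5, Prop. 6.1], $\Phi(x,u)=f(x+u)+\delta_A(x)$ is proper and e-convex, with $D=\operatorname{dom}f-A$. The value of $(P_u)$ is $p(u)$. The objective of $(FD_u)$ is at most
$$-f^*(u^*)-\delta_{A+u}^*(-u^*)=\langle u,u^*\rangle-p^*(u^*),$$
with equality for $v^*=0$ and $\alpha_1=\alpha_2=1$. So strong duality for this pair amounts to $u\in S(\Phi)$. Apply Proposition 5.1 and Theorem 4.2 with $W=\{0\}$. □

For cone constraints, hypothesis (H) can be checked directly, and no topological assumption on the data is needed. Let $\Theta$ be the self-adjoint part of a C\*-algebra, ordered by its positive cone $P$. This covers $c_0$, the spaces $C_0(T)$, and the compact self-adjoint operators on a Hilbert space. If the algebra has no unit, $P$ has empty interior and Slater's condition cannot hold.

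**Proposition 6.2.** *Let $A$ be a convex subset of a separated locally convex space $X$. Let $f:A\to\mathbb R$ be convex, let $G:A\to\Theta$ be $P$-convex, and suppose that $G(x_0)\le0$ for some $x_0\in A$. Then there is $\bar u\in P$ such that strong Lagrange duality holds for*

$$\begin{array}{ll}\text{Inf}&f(x)\\\text{s.t.}&x\in A,\ G(x)\le t\bar u,\end{array}$$

*for every $t\in\,]0,1]$.*

**Proof.** The value function $p(u)=\inf\{f(x)\mid x\in A,\ G(x)\le u\}$ is convex and is at most $f(x_0)$ on $P$. In particular $\Theta_0=\Theta$. Let $B=P\cap2\mathbb B$, where $\mathbb B$ is the closed unit ball.

Given a finite set $F\subset\mathbb B$, an approximate unit provides $e\in P\cap\mathbb B$ with $\|v-eve\|\le1/4$ for all $v\in F$. Since $e^2+eve\in B$, we get $e^2+F\subset B+\frac14\mathbb B$. By Lemma 5.2, applied to compact sets containing $0$, hypothesis (H) holds with $C=B$, $\beta=f(x_0)$ and $V=\frac12\mathbb B$.

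Lemma 3.1 and Proposition 3.5, with $W=\{0\}$ and $\mathcal R=\{p\}$, now give $\bar u\in B$ such that $p(t\bar u)=-\infty$ or $\partial p(t\bar u)\ne\emptyset$ for every $t\in\,]0,1]$. In both cases strong Lagrange duality holds. □
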